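# Agnostic proper learning of monotone functions: conditional lower bounds beyond totally ordered labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Vasilyan showed that monotone Boolean functions on $\{0,1\}^n$ can be learned properly and agnostically, under the uniform distribution, in time $2^{\tilde O(\sqrt n/\varepsilon)}$. Assuming that satisfiability of length-$N$ formulas needs randomized time $2^{N^{\Omega(1)}}$, we determine the finite label posets to which this theorem extends under 0-1 loss.

It fails already for two output bits. Finding a monotone function into $\{0,1\}^2$ with error $\mathrm{opt}+\varepsilon$, or estimating $\mathrm{opt}$ to within $\varepsilon$, requires time $2^{n^{\Omega(1/\varepsilon)}}$ even when the truth table is given. This holds for every small constant $\varepsilon$. It also holds for $\varepsilon=n^{-a}$ with $0<a\le 1/7$, where the bound is doubly exponential. The sample complexity and the time for improper learning remain $2^{\tilde O(\sqrt n/\varepsilon)}$. The lower bound applies to every label poset that contains a diamond, and the Lange–Vasilyan guarantee extends to all the others.

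For labels in a lattice we achieve error $2\,\mathrm{opt}+\varepsilon$ in time $2^{\tilde O(\sqrt n/\varepsilon)}$. If examples may be left unlabeled and the Unique Games Conjecture also holds, no smaller constant works for all lattices. For one fixed poset that is not a lattice, the satisfiability assumption rules out every constant.

The main tool is an unconditional construction. It fills a constant fraction of the cube with non-interfering copies of any poset of polynomial size in which each element has boundedly many predecessors.

## 1 Introduction

Fix a finite poset $R$ of labels. A function $g:\{0,1\}^n\to R$ is monotone if $x\le x'$ implies $g(x)\le g(x')$. For example, a monotone function into $\{0,1\}^k$ is a list of $k$ monotone Boolean functions.

We receive uniformly random points labeled by an arbitrary $f:\{0,1\}^n\to R$. Let $\mathrm{err}(g)=\Pr_x[g(x)\ne f(x)]$, and let $\mathrm{opt}$ be the least error of a monotone function. A vector-valued prediction thus counts as wrong if any of its bits is wrong. We study two tasks.

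1. **Distance estimation:** approximate $\mathrm{opt}$ to within $\varepsilon$.
2. **Agnostic proper learning:** output a circuit for a monotone $g$ with $\mathrm{err}(g)\le \mathrm{opt}+\varepsilon$.

For $R=\{0,1\}$, Lange and Vasilyan [LV23] solve both in time $2^{\tilde O(\sqrt n/\varepsilon)}$. Insisting on a monotone hypothesis therefore costs essentially nothing. Their run-time is nearly optimal, so the room for improvement lies in the scope of the theorem. Their proof already extends monotonicity correction from Boolean labels to totally ordered ones, which makes partially ordered labels the natural next case.

We show, under a standard hardness assumption, that the theorem fails there. For $R=\{0,1\}^2$ and a small constant $\varepsilon$, neither task can be done even in time polynomial in $2^n$.

### 1.1 Previous work

Bshouty and Tamon [BT96] learn monotone Boolean functions improperly in time $2^{\tilde O(\sqrt n/\varepsilon)}$. Lange, Rubinfeld and Vasilyan [LRV22] locally correct an improper hypothesis and obtain a proper one with error $3\,\mathrm{opt}+\varepsilon$. The paper [LV23] observes that such black-box correction cannot beat $2\,\mathrm{opt}+\varepsilon$. It reaches $\mathrm{opt}+\varepsilon$ by convex optimization and rounding.

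The known lower bounds are information-theoretic. Learning needs $2^{\Omega(\min\{\sqrt n/\varepsilon,\,n\})}$ examples [BCO+15]. So does sample-based testing, and hence distance estimation [Bla24]. Bounds of this kind cannot exceed $2^{O(n)}$. We know of no earlier result that separates time from sample complexity for these two tasks.

| Work | Labels | Error of proper learner | Run-time |
|---|---|---|---|
| [LRV22] | $\{0,1\}$ | $3\,\mathrm{opt}+\varepsilon$ | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| [LV23] | $\{0,1\}$ | $\mathrm{opt}+\varepsilon$ | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| Theorem 1(a) | no diamond | $\mathrm{opt}+\varepsilon$ | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| Theorem 1(b) | contains a diamond | $\mathrm{opt}+\varepsilon$ | more than $2^{n^{c/\varepsilon}}$ |
| Theorem 2(a) | lattice | $2\,\mathrm{opt}+\varepsilon$ | $2^{\tilde O(\sqrt n/\varepsilon)}$ |
| Theorem 2(b) | $\{0,1\}^{k(\rho)}$, with blanks | $\rho\,\mathrm{opt}+\varepsilon$, any $\rho<2$ | more than $2^{n^K}$ |
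| Theorem 3 | one fixed poset | $C\,\mathrm{opt}+\varepsilon$, any $C$ | more than $2^{n^K}$ |

*Table 1. All lower bounds use Assumption A below, and Theorem 2(b) also uses the Unique Games Conjecture. In the last two rows $K$ is arbitrary and $\varepsilon$ is a sufficiently small constant.*

### 1.2 Main results

The following assumption is implied by the randomized Exponential Time Hypothesis. Some assumption is needed, since $\mathsf P=\mathsf{NP}$ would give $2^{O(n)}$-time algorithms for both tasks.

**Assumption A.** There is $\gamma>0$ such that no bounded-error randomized algorithm decides satisfiability of length-$N$ formulas in time $O(2^{N^\gamma})$.

Our lower bounds apply to randomized algorithms that succeed with probability $2/3$ and are given the whole truth table of $f$. Hidden constants may depend on $R$.

A *diamond* in $R$ consists of incomparable labels $r_{01},r_{10}$, a label $r_{00}$ below both, and a label $r_{11}$ above both.

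**Theorem 1 (Dichotomy for error $\mathrm{opt}+\varepsilon$).** *Let $R$ be a finite poset.*

*(a) If $R$ has no diamond, both tasks can be solved in time $2^{\tilde O(\sqrt n/\varepsilon)}$.*

*(b) Suppose $R$ has a diamond and Assumption A holds. Then there is $c>0$ such that neither task can be solved in time $2^{n^{c/\varepsilon}}$. Here $\varepsilon$ may be any constant in $(0,c]$, or $n^{-a}$ for any constant $a\in(0,1/7]$.*

*(c) For every $R$, both tasks can be solved with $2^{\tilde O(\sqrt n/\varepsilon)}$ examples and unbounded time. A hypothesis with error at most $\mathrm{opt}+\varepsilon$, not necessarily monotone, can be found in time $2^{\tilde O(\sqrt n/\varepsilon)}$.*

Part (b) is the main result. Part (a) is a reduction to [LV23], and part (c) follows from standard Fourier analysis.

We next ask what approximation ratio remains possible. In the model *with blanks*, $f$ takes values in $R\cup\{*\}$ and
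$$\mathrm{err}(g)=\Pr_x[f(x)\notin\{*,g(x)\}].$$
All our upper bounds hold in this model. In particular, Boolean labels with blanks still admit error $\mathrm{opt}+\varepsilon$. Among our lower bounds, only Theorem 2(b) uses blanks.

**Theorem 2 (The factor two for lattices).**

*(a) For every finite lattice $R$, there is a proper learner with error $2\,\mathrm{opt}+\varepsilon$ and run-time $2^{\tilde O(\sqrt n/\varepsilon)}$, with or without blanks.*

*(b) Suppose Assumption A and the Unique Games Conjecture hold. For every $\rho<2$ there is $k$ with the following property. For every $K$ there is a constant $\varepsilon>0$ such that, for $R=\{0,1\}^k$ with blanks, no proper learner achieves error $\rho\,\mathrm{opt}+\varepsilon$ in time $2^{n^K}$.*

In [LV23] the constant 2 limits one method. In the setting of Theorem 2(b) it limits all methods, although the cause is different: it comes from vertex cover.

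**Theorem 3 (No constant factor in general).** *There is a finite poset $R$ for which the following holds under Assumption A. For all $C$ and $K$ there is a constant $\varepsilon>0$ such that no proper learner achieves error $C\,\mathrm{opt}+\varepsilon$ in time $2^{n^K}$.*

All three lower bounds rest on one combinatorial statement. A *parallel packing* of a poset $P$ with $W$ copies is a set $X\subseteq\{0,1\}^n$ and a monotone map $\pi:X\to P$, such that $X$ is the disjoint union of $W$ sets, each mapped isomorphically onto $P$. Points in different copies may be comparable, but only in ways that already occur in $P$. For a set family $\mathcal F$, let ${\downarrow}\mathcal F$ be the family of all subsets of its members.

**Theorem 4 (Parallel packing).** *Let $\mathcal F$ be a nonempty family of subsets of $[m]$, ordered by inclusion, where $1\le m\le\sqrt n/10$. Then $\{0,1\}^n$ contains a parallel packing of $\mathcal F$ with*
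$$W\ge \frac{2^n}{16\,|{\downarrow}\mathcal F|}$$
*copies. It can be found in expected time $2^{O(n)}$.*

We do not know whether the exponent in Theorem 1(b) is tight, or whether Theorem 2(b) holds without blanks.

### 1.3 Our techniques: hard instances of constant density

It is easy to encode vertex cover as a monotone labeling problem on a specially built poset. The difficulty is the uniform distribution. A learner may ignore any set of measure $\varepsilon$, so the instance must occupy more of the cube than that. A set this large contains many comparable pairs, and each pair adds a constraint.

**Packing.** Represent the instance as a family $\mathcal F$ of subsets of $[m]$, and view a point of the cube through many random windows of $m$ coordinates. Call a window *active* if what it sees lies in ${\downarrow}\mathcal F$. Activity is inherited downward, so two comparable points that each have a unique active window have the same one. With about $2^m/|{\downarrow}\mathcal F|$ windows, a constant fraction of the points have a unique active window.

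This adapts Talagrand's random DNF [Tal96]. In lower bounds for monotonicity testing [BB16, CWX17, Bla24], its uniquely satisfied terms supply mutually incomparable regions. Here the down-closure of the instance itself plays the role of a term. The resulting density is $\Omega(|\mathcal F|/|{\downarrow}\mathcal F|)$, whereas a single window gives only $|\mathcal F|/2^m$.

**Routing.** We then need to represent an arbitrary cubic graph by a family with a small down-closure. We route its edges through a switching network on $[q]^{2\ell}$ and encode each node of the network by an $\ell$-element set. The down-closure is only $O(\ell)$ times larger than the graph. With $q=n^{\Omega(1)}$ and $\ell=\Theta(1/\varepsilon)$, this accommodates graphs on $n^{\Omega(1/\varepsilon)}$ vertices.

### 1.4 Other related work

The link between monotone relabeling and vertex cover is standard [FLN+02]. For totally ordered labels, relabeling an explicit data set takes polynomial time [FVD06]. For other label sets, NP-hardness on arbitrary explicit domains is known from poset satisfiability [PT96] and minimum-cost homomorphisms [GHKR08]. These results do not address additive error under the uniform distribution on the cube. Distribution-free separations of proper from improper learning go back to [PV88].

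Dove and Griggs [DG13] and Katona and Nagy [KN15] pack pairwise incomparable copies of a fixed poset. Such copies cover only an $O(1/\sqrt n)$ fraction of the cube. The tilings of [GLT16] cover the whole cube but do not control comparabilities between copies.

We also use rearrangeable networks [Ben65], which serve a similar purpose in PCP constructions [PS94], superimposed codes [KS64], and the high-girth method of [Erd59, FV98]. A recent preprint [Ope26] announces factor-two NP-hardness of vertex cover on general graphs. We need bounded degree, and we do not rely on it.

## 2 Preliminaries

### 2.1 Posets and $\{0,1\}^n$

We identify points of the cube with subsets of $[n]$. In a finite lattice, the join of the empty set is the least element.

The *incidence poset* of a graph consists of its vertices and edges, with each edge above its two endpoints. We write $\tau(G)$ for the size of a minimum vertex cover of $G$. Inserting two new vertices into an edge increases $\tau$ by exactly one [Pol74].

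### 2.2 Monotone functions

A *marking* of a poset $P$ is a set of pairs $(p,r)\in P\times R$, called *marks*. A function $g$ *misses* $(p,r)$ if $g(p)\neq r$. The *conflict graph* joins two marks $(p,r)$ and $(p',r')$ whenever $p\le p'$ and $r\not\le r'$.

**Lemma 5.** *Suppose the labels of all marks lie in a subset of $R$ that is a lattice in the induced order. Then the least number of marks missed by a monotone $g:P\to R$ equals $\tau$ of the conflict graph.*

*Proof.* A monotone function misses at least one end of each conflict. Conversely, let $I$ be an independent set of marks. Define $g(p)=\bigvee\{r:(p',r)\in I,\ p'\le p\}$, taking joins in the given lattice. This function is monotone. If $(p,r)\in I$, then $r$ occurs in the join and every other term is at most $r$, so $g(p)=r$. ∎

### 2.3 Hardness of approximation

**Fact 6** ([AK00, BK99]). There is $\beta\in(0,1)$ such that estimating $\tau(G)/|V(G)|$ to within $\beta$ is NP-hard on cubic graphs.

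**Fact 7** ([AKS11]). Assume the Unique Games Conjecture. For every $\rho<2$ there is $d$ such that approximating $\tau(G)$ within a factor $\rho$, on graphs of maximum degree $d$, is NP-hard under randomized reductions.

**Fact 8** ([Pet94, FHKS02]). There is $\beta'>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\beta'$ fraction of the edges monochromatic.

Polynomial-time reductions increase size only polynomially. So under Assumption A, each of these hard problems has a *hardness exponent* $\gamma'\in(0,1]$: it cannot be solved on $M$-vertex graphs in randomized time $2^{O(M^{\gamma'})}$.

### 2.4 Learners and local computation algorithms

**Fact 9** ([LV23], version for randomized labels). Suppose we receive examples $(x,y)$ with $x$ uniform in $\{0,1\}^n$ and $y\in\{0,1\}$ arbitrarily correlated with $x$. In time $2^{\tilde O(\sqrt n/\varepsilon)}$ one can output, with high probability, a circuit for a monotone function with error at most $\mathrm{opt}+\varepsilon$.

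**Fact 10** ([Gha22]; see [LRV22]). Suppose we have adjacency-list access to a graph with $V$ vertices and maximum degree $\Delta$. There is an algorithm that reports whether a given vertex is matched, with run-time and seed length $\mathrm{poly}(\Delta,\log V)$. With probability at least $0.99$ over the seed, all its answers agree with a single maximal matching.

## 3 Our constructions

This section describes the reduction behind Theorem 1(b) and its two subroutines. Sections 4–6 analyze them.

**Algorithm 1: Pack$(\mathcal F,n)$.**

1. Let $L=\lceil 2^m/(4|{\downarrow}\mathcal F|)\rceil$. Choose independent uniformly random injections $\iota_1,\dots,\iota_L:[m]\to[n]$, called *windows*.
2. Window $j$ is *active* at $x$ if $\iota_j^{-1}(x)\in{\downarrow}\mathcal F$. A *root* is a pair $(j,x)$ with $\iota_j^{-1}(x)=\emptyset$. The root is *good* if no window other than $j$ is active at $x$.
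3. If fewer than a quarter of the roots are good, restart.
4. For each good root $(j,x)$, output the copy $\{x\cup\iota_j(S):S\in\mathcal F\}$, and set $\pi(x\cup\iota_j(S))=S$.

The next subroutine uses the classical factorization behind rearrangeable networks [Ben65]. Appendix A includes the proof.

**Fact 11.** Every permutation of $[q]^t$ is a composition of $2t-1$ permutations that change only digit $1,2,\dots,t,\dots,2,1$, respectively. The factors can be found in time $\mathrm{poly}(q^t)$.

**Algorithm 2: Route$(G,q,\ell)$.** Here $q$ is a multiple of 6 and $1\le\ell\le q$. Put $N=q^{2\ell}$ and $T=4\ell+1$. The graph $G$ is cubic and has at most $N/3$ vertices.

1. Partition $[q]^{2\ell}$ into triples, and separately into pairs, so that points in the same part differ only in digit 1.
2. Give each vertex of $G$ its own triple, with one point for each of its half-edges. Give each edge its own pair, again with one point for each half-edge.
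3. Choose a permutation that sends each half-edge's point in its triple to its point in its pair. Factor it as $\sigma_{T-2}\circ\dots\circ\sigma_1$ by Fact 11.
4. Give each half-edge a trajectory $x_0,\dots,x_T$. Here $x_0$ is the first point of its triple, $x_1$ is its own point of that triple, $x_s=\sigma_{s-1}(x_{s-1})$ for $2\le s<T$, and $x_T$ is the first point of its pair. Step $s$, from $x_{s-1}$ to $x_s$, can change only one digit $i_s$, which is the same for all trajectories.
5. Let $H$ be the union of the paths $(x_0,0),(x_1,1),\dots,(x_T,T)$.
6. Group the digits into $\ell$ blocks of two, and write $x^{(j)}\in[q]^2$ for block $j$ of $x$. Let $u_j(s)$ be the last step $u\le s$ for which $i_u$ lies in block $j$, or 0 if there is none. Represent the vertex $(x,s)$ of $H$ by
$$S(x,s)=\{(j,\,u_j(s),\,x^{(j)}):j\in[\ell]\}.$$
7. Represent each edge of $H$ by the union of the sets of its endpoints. Output the family $\mathcal F$ of all vertex sets and edge sets.

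We will see that $H$ is a subdivision of $G$ and that $\mathcal F$ is the incidence poset of $H$.

**Algorithm 3: HardInstance$(G,n,\varepsilon)$.** Here $n$ is sufficiently large and $n^{-1/7}\le\varepsilon\le\beta/10^5$. Put
$$q=6\lceil n^{1/7}\rceil,\qquad \ell=\Big\lfloor\frac{\beta}{10^5\varepsilon}\Big\rfloor,\qquad n_1=\lceil n/2\rceil,\qquad n_2=\lfloor n/2\rfloor .$$
The graph $G$ is cubic and has $M\le n^{\ell/7}$ vertices.

1. Run Route on the disjoint union of $B=\lfloor q^{2\ell}/(3M)\rfloor$ copies of $G$, obtaining $H$ and $\mathcal F$.
2. Mark each vertex of $H$ with $r_{11}$ and each edge with $r_{01}$. Then modify each path that subdivides an original edge. Replace the mark on its midpoint by two marks, $r_{01}$ and $r_{10}$. Change the mark on one of the midpoint's two edges to $r_{10}$.
3. Run Pack$(\mathcal F,n_1)$, obtaining $(X,\pi)$ with $W$ copies. Give each $x\in X$ the labels marked on $\pi(x)$. Other points of $\{0,1\}^{n_1}$ get no marks.
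4. For each $x\in\{0,1\}^{n_1}$, form a list $\lambda_0(x),\dots,\lambda_{2|R|-1}(x)$ with two halves. Each mark at $x$ fills one half with its label. Each remaining half lists every element of $R$ once.
5. Output $f(x,z)=\lambda_{|z|\bmod 2|R|}(x)$, where $z\in\{0,1\}^{n_2}$.

## 4 Analysis of the packing

*Proof of Theorem 4.* We first show that the output is a parallel packing. Since ${\downarrow}\mathcal F$ is closed under subsets, a window that is active at a point is active at every point below it.

Consider the copy of a good root $(j,x)$. Window $j$ is active at each of its points. No other window is, because that window would then be active at $x$. So a point of the copy determines $j$, and then $x$. The copies are therefore disjoint, and $\pi$ maps each one isomorphically onto $\mathcal F$.

Suppose $y\le y'$ lie in copies with windows $j$ and $j'$. Then $j'$ is active at $y$, so $j=j'$. Hence $\pi(y)=\iota_j^{-1}(y)\subseteq\iota_j^{-1}(y')=\pi(y')$, and $\pi$ is monotone.

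There are $L2^{n-m}\ge 2^n/(4|{\downarrow}\mathcal F|)$ roots, so step 3 guarantees the bound on $W$. It remains to bound the number of restarts.

Fix $j$ and $\iota_j$, and choose a uniformly random root $(j,x)$. By Chebyshev's inequality, $|x|$ is within $\sqrt n$ of $(n-m)/2$ with probability at least $3/4$. In that case $x$ has at most $n/2+2\sqrt n$ ones and at most that many zeros. The other windows are independent of $x$. So for $j'\ne j$ and $S\subseteq[m]$,
$$\Pr[\iota_{j'}^{-1}(x)=S]\le\Big(\frac{n/2+2\sqrt n}{n-m}\Big)^m\le 2^{-m}\,\frac{e^{4m/\sqrt n}}{1-m^2/n}\le 2^{1-m}.$$
Some other window is then active with probability at most $(L-1)\,|{\downarrow}\mathcal F|\,2^{1-m}\le 1/2$.

The expected fraction of good roots is thus at least $3/8$. It follows that the fraction is at least $1/4$ with probability at least $1/6$. Each attempt takes time $2^{O(n)}$. ∎

**Corollary 12 (Lifting a marking).** *Let a marking of $P$ have conflict graph $\Gamma$. Lift it through a parallel packing with $W$ copies, giving each $x\in X$ the labels marked on $\pi(x)$. The lifted conflict graph has vertex cover number $W\tau(\Gamma)$.*

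*Proof.* It contains $W$ disjoint copies of $\Gamma$, which gives the lower bound. Since $\pi$ is monotone, every lifted conflict projects to an edge of $\Gamma$. So the preimage of a vertex cover is a vertex cover. ∎

## 5 Analysis of the set representations

**Lemma 13 (Correctness of Route).** *The graph $H$ is obtained from $G$ by replacing each edge with a path of $2T$ edges. The family $\mathcal F$ is isomorphic to the incidence poset of $H$. Its ground set has at most $(5\ell+1)q^2$ elements, and $|{\downarrow}\mathcal F|\le 40\,\ell N$.*

*Proof.* At times $1,\dots,T-1$, distinct half-edges occupy distinct points, because the $\sigma_s$ are permutations. At time 0 they coincide exactly when they share a vertex. At time $T$ they coincide exactly when they form an edge. This proves the first claim.

The set $S(x,s)$ determines $x$, and it determines $s=\max_j u_j(s)$. The two endpoints of an edge at step $s$ have the same element in every block except the block containing $i_s$. In that block their elements differ, since their second coordinates differ. Call these the two *exchanged* elements.

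An edge set therefore has $\ell+1$ elements. Exactly two of its subsets have one element from each block, and these are the sets of its endpoints. This proves the isomorphism. There are $\ell+T=5\ell+1$ possible pairs $(j,u_j(s))$, which bounds the ground set.

Every member of ${\downarrow}\mathcal F$ is of one of three kinds.

- *Subsets of vertex sets.* For each time $s$ there are at most $(q^2+1)^\ell\le eN$ of these.
- *Edge sets.* There are at most $N$ for each step.
- *Proper subsets of an edge set that contain both exchanged elements.* Such a set omits some other block, so $\ell\ge2$. Fix the step. The exchanged elements agree in one of their two digits, so there are at most $q^3$ choices for them. There are fewer than $\ell$ choices for an omitted block, and at most $(q^2+1)^{\ell-2}\le eN/q^4$ choices for the rest. This gives at most $e\ell N/q\le eN$ sets.

The total is at most $(2e+1)(T+1)N\le 40\,\ell N$. ∎

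Theorems 2(b) and 3 need a representation that does not subdivide edges. The superimposed codes of [KS64] give one, at a larger constant cost.

**Lemma 14.** *Fix integers $D,t\ge1$. Let $P$ be a poset in which $|\{p':p'\le p\}|\le D$ for all $p$. In polynomial time one can find a family $\mathcal F\cong P$ on $m=O_{D,t}(|P|^{1/t})$ ground elements with $|{\downarrow}\mathcal F|\le 2^{D^2t}|P|$.*

*Proof.* Take the smallest prime field of size at least $\max\{Dt,|P|^{1/t}\}$. Give each $p\in P$ its own polynomial of degree less than $t$. Let $A_p$ be the graph of that polynomial on a fixed set of $Dt$ evaluation points, and put $S_p=\bigcup_{p'\le p}A_{p'}$.

If $v\le p$ then $S_v\subseteq S_p$. Otherwise $|A_v\cap S_p|\le D(t-1)<|A_v|$, so $S_v\not\subseteq S_p$. Finally, $|S_p|\le D^2t$. ∎

By Theorem 4, such a poset has a parallel packing of density at least $2^{-D^2t}/16$ in a cube of dimension $O(|P|^{2/t})$.

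## 6 Analysis of the reduction

**Lemma 15.** *HardInstance runs in expected time $2^{O(n)}$. Along with $f$, one can compute numbers $A$ and $\kappa\ge13\varepsilon/\beta$ such that*
$$\Big|\mathrm{opt}-A-\kappa\,\frac{\tau(G)}{M}\Big|\le\varepsilon .$$

*Proof.* The subroutines apply. We have $1\le\ell\le q$ and $M\le q^\ell\le N/3$. The ground set has at most $6q^3=O(n^{3/7})$ elements, which is below $\sqrt{n_1}/10$ for large $n$. Since $N=2^{o(n)}$, the expected run-time is $2^{O(n)}$.

*The conflict graph.* A vertex marked $r_{11}$ conflicts with each incident edge. Let $w$ be a midpoint whose edges $e$ and $e'$ are marked $r_{01}$ and $r_{10}$. The conflicts involving $w$ form the path
$$(e,r_{01})\;-\;(w,r_{10})\;-\;(w,r_{01})\;-\;(e',r_{10}).$$
There are no other conflicts. So the conflict graph consists of $B$ copies of $G$, with $4T$ new vertices inserted into each edge. Since $G$ has $3M/2$ edges, its vertex cover number is $B(\tau(G)+3TM)$.

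The diamond is a lattice. By Lemma 5 and Corollary 12, the least number of lifted marks missed by a monotone $h:\{0,1\}^{n_1}\to R$ is $WB(\tau(G)+3TM)$.

*The lists.* Let $L_x(r)$ be the fraction of the list at $x$ that differs from $r$. A half filled by a mark contributes $1/2$ if that mark's label differs from $r$, and 0 otherwise. Any other half contributes $(1-1/|R|)/2$, whatever $r$ is. Therefore
$$\min_{h\text{ monotone}}\mathbb E_x\,L_x(h(x))=A+\kappa\,\frac{\tau(G)}M,\qquad \kappa=\frac{WBM}{2^{n_1+1}},\tag{1}$$
where $A$ is $3T\kappa$ plus the known contribution of the unmarked halves. We have $BM\ge N/6$ and $W\ge 2^{n_1}/(640\,\ell N)$. Hence $\kappa\ge 1/(7680\,\ell)\ge13\varepsilon/\beta$.

*The function $f$.* Let $g:\{0,1\}^n\to R$ be monotone, and fix $x$. The symmetric chain decomposition partitions $\{0,1\}^{n_2}$ into $\binom{n_2}{\lfloor n_2/2\rfloor}\le 2^{n_2}/\sqrt{n_2}$ chains, each with consecutive Hamming weights. By monotonicity, each chain splits into at most $|R|$ segments on which $g(x,\cdot)$ is constant.

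Along a segment, $f(x,\cdot)$ cycles through the list at $x$. So on a segment of length $s$ with value $r$, the number of errors is within $2|R|$ of $s\,L_x(r)$. Summing over segments and averaging over $x$ gives
$$\big|\mathrm{err}(g)-\mathbb E_z\mathbb E_x\,L_x(g(x,z))\big|\le\frac{2|R|^2}{\sqrt{n_2}}\le\varepsilon .$$
Each $g(\cdot,z)$ is monotone, and each monotone $h$ yields the monotone function $g(x,z)=h(x)$. So $\mathrm{opt}$ is within $\varepsilon$ of the minimum in (1). ∎

### 6.1 Finishing the proof of Theorem 1(b)

A proper learner yields a distance estimator, because we can evaluate its circuit on the whole cube. This multiplies the time by $2^{O(n)}$, up to polynomial overhead. By Lemma 15, an estimate of $\mathrm{opt}$ to within $\varepsilon$ determines $\tau(G)/M$ to within $2\varepsilon/\kappa<\beta$.

Let $\gamma'$ be the hardness exponent of the problem in Fact 6. Put $c_1=\beta/(14\cdot10^5)$, so that $\ell/7\ge c_1/\varepsilon$, and put $c=c_1\gamma'/2$.

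Given a large cubic graph on $M$ vertices, take the least $n$ with $n^{c_1/\varepsilon}\ge M$. For both forms of $\varepsilon$ in the theorem, HardInstance applies, and minimality of $n$ gives $n^{c_1/\varepsilon}\le M^2$. Since $\varepsilon\le c$, it follows that
$$n\le n^{c/\varepsilon}\le M^{\gamma'}.$$
A $2^{n^{c/\varepsilon}}$-time algorithm for either task would therefore solve the problem of Fact 6 in randomized time $2^{O(M^{\gamma'})}$, a contradiction. ∎

Parts (a) and (c) of Theorem 1 are proved in Appendix B.

## 7 Analysis of the approximation ratio

### 7.1 A learner for lattices

Let $p_r(x)=\mathbb 1[f(x)=r]$ for $r\in R$. With or without blanks, $\mathrm{err}(g)=\sum_r\langle p_r,\mathbb 1[g\ne r]\rangle$. Inner products and norms are taken under the uniform distribution.

Put $\eta=1/\lceil20|R|/\varepsilon\rceil$ and $\theta=\eta/(2\sqrt n)$. Define $\mathcal Np(x)=\mathbb E_\xi\,p(x\oplus\xi)$, where the bits of $\xi$ are independent and equal 1 with probability $\theta$.

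**Lemma 16.** *In time $2^{\tilde O(\sqrt n/\varepsilon)}$, with probability $0.99$, one can obtain circuits for functions $w_r:\{0,1\}^n\to\{0,\eta,2\eta,\dots,1\}$ with $\|w_r-\mathcal Np_r\|_1\le3\eta$ for all $r$. In that case the quantity $\widehat{\mathrm{err}}(g)=\sum_r\langle w_r,\mathbb 1[g\ne r]\rangle$ is within $4|R|\eta$ of $\mathrm{err}(g)$ for every monotone $g$.*

*Proof.* The operator $\mathcal N$ multiplies Fourier coefficients of degree $j$ by $(1-2\theta)^j$. Truncating $\mathcal Np_r$ at degree $d=\lceil\ln(1/\eta)/(2\theta)\rceil$ therefore changes it by at most $\eta$ in $L_2$. With $\mathrm{poly}(n^d,1/\eta)$ examples, we estimate the remaining coefficients to total $L_2$ error $\eta$. Clip the result to $[0,1]$ and round it down to a multiple of $\eta$ to obtain $w_r$.

For monotone $g$, the function $\mathbb 1[g=r]=\mathbb 1[g\ge r]-\mathbb 1[g>r]$ is a difference of two monotone Boolean functions. Each has total influence at most $\sqrt n$ [BT96], so the noise changes each with probability at most $\theta\sqrt n$. Thus $\|\mathcal N\mathbb 1[g\ne r]-\mathbb 1[g\ne r]\|_1\le\eta$. Since $\mathcal N$ is self-adjoint, each $r$ contributes at most $\eta+3\eta$ to the difference between the two errors. ∎

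*Proof of Theorem 2(a).* As in [LRV22, LV23], we use a local matching algorithm on the truncated cube. Let $b=\sqrt{n\ln(2/\eta)}$. By Hoeffding's inequality, the band $\big||x|-n/2\big|\le b$ contains all but an $\eta$ fraction of the cube.

For each $x$ in the band and each $r$, create $w_r(x)/\eta$ copies of the mark $(x,r)$. Their conflict graph has degree at most $(|R|/\eta)\,n^{O(b)}$, and its adjacency lists can be computed from the circuits for the $w_r$. Fix a random seed for Fact 10, and suppose it defines a maximal matching $\mathcal M$.

Above the band, let $g(x)$ be the greatest element of $R$. Elsewhere, let $g(x)$ be the join of the labels of all unmatched marks at points $x'\le x$. Then $g$ is monotone, and a circuit for it can be built in time $2^{\tilde O(\sqrt n/\varepsilon)}$.

The unmatched marks form an independent set. As in Lemma 5, $g$ misses none of them, so
$$\widehat{\mathrm{err}}(g)\le 2\eta|\mathcal M|/2^n+|R|\eta .$$
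An optimal monotone $g^*$ misses an end of every matching edge, so $\eta|\mathcal M|/2^n\le\widehat{\mathrm{err}}(g^*)$. Applying Lemma 16 to $g$ and $g^*$ gives $\mathrm{err}(g)\le2\,\mathrm{opt}+13|R|\eta\le2\,\mathrm{opt}+\varepsilon$. ∎

### 7.2 Optimality of the factor two

Subdividing edges destroys a multiplicative gap, so we now realize a hard graph directly as a conflict graph. The obstacle is transitivity, which can create unwanted conflicts. Large girth removes it. Appendix A proves the following standard fact.

**Fact 17.** For all $d\ge2$ and $\delta\in(0,1)$ there is a graph $J$, on some vertex set $[B]$ and with edges colored from $[2d]$, that has two properties. Its girth exceeds $d+1$. For any $U,U'\subseteq[B]$ of size at least $\delta B$, each color appears on some edge $ab$ with $a\in U$ and $b\in U'$.

**Lemma 18.** *For all $d\ge2$ and $\delta\in(0,1)$ there are $B,D,k$ with the following property. From a graph $G$ with $M$ vertices and maximum degree $d$, one can build in polynomial time a poset $P$ with $BM$ elements, each comparable to at most $D$ elements including itself. One can also give each element a single mark from $\{0,1\}^k$ so that the conflict graph $G'$ satisfies*
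$$(1-\delta)B\,\tau(G)\le\tau(G')\le B\,\tau(G).$$

*Proof.* *The graph.* Properly edge-color $G$ with $2d$ colors. Define $G'$ on $V(G)\times[B]$ by joining $(u,a)$ and $(v,b)$ when $uv\in E(G)$ and $ab\in E(J)$ have the same color.

A vertex cover of $G$ lifts to one of $G'$, which gives the upper bound. Conversely, take a vertex cover of $G'$. Consider the vertices $u$ of $G$ for which fewer than $\delta B$ of the points $(u,a)$ lie outside it. By Fact 17 these vertices cover $G$, which gives the lower bound.

A neighbor $(v,b)$ of $(u,a)$ is determined by $b$, since the color of $ab$ determines $v$. So $G'$ has degree less than $B$. For the same reason, a cycle in $G'$ projects to a closed non-backtracking walk in $J$. Hence $G'$ has girth greater than $d+1$.

*The poset.* Properly color the vertices of $G$ with $1,\dots,d+1$, and direct each edge of $G'$ toward the larger color. Let $P$ be the reachability order. Directed paths have at most $d$ edges, so each element is comparable to a bounded number $D$ of elements.

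No element lies strictly between the ends of an edge of $G'$. Otherwise the edge and a directed path would form a cycle of length at most $d+1$.

*The marks.* For an edge $e$ of $G'$ directed from $u$ to $v$, let $U_e=\{w:w\ge u\}$. Each $U_e$ meets $U_{e'}$ for at most $D^2B$ edges $e'$. So we can greedily split the edges into $k=D^2B+1$ classes, with the sets $U_e$ pairwise disjoint within each class. Set bit $i$ of the mark on $w$ to 1 exactly when $w\in U_e\setminus\{v\}$ for some edge $e=(u,v)$ of class $i$.

Each edge $(u,v)$ of class $i$ is a conflict, since bit $i$ is 1 at $u$ and 0 at $v$. Conversely, suppose $w<w'$, with bit $i$ equal to 1 at $w$ and 0 at $w'$. Then $w,w'\in U_e$ for some $e=(u,v)$ of class $i$. This forces $w'=v$, so $u\le w<v$, and hence $w=u$. The conflict graph is therefore exactly $G'$. ∎

*Proof of Theorem 2(b).* We may assume $\rho,K\ge1$. Choose $\delta>0$ with $\rho'=(\rho+\delta)/(1-\delta)<2$. Take $d$ from Fact 7 for the ratio $\rho'$, and let $\gamma'$ be the hardness exponent. Take $B,D,k$ from Lemma 18. These depend only on $\rho$. Put $t=\lceil2K/\gamma'\rceil$.

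Let $G$ have $M$ vertices and maximum degree $d$. After deleting isolated vertices, we may assume $\tau(G)\ge M/(2d)$. Apply Lemma 18, then Lemma 14, and then Theorem 4 with $n=100m^2=O(M^{2/t})$. Let $f(x)$ be the label marked on $\pi(x)$ for $x\in X$, and let $f$ be blank elsewhere. By Lemma 5 and Corollary 12,
$$\mathrm{opt}=\frac{W\tau(G')}{2^n}\ge\frac{1-\delta}{32\,d\,2^{D^2t}} .$$

Let $\varepsilon$ be $\delta$ times the right-hand side. A successful learner outputs a hypothesis whose error $E$ lies between $\mathrm{opt}$ and $(\rho+\delta)\,\mathrm{opt}$. Then
$$\tau(G)\le\frac{2^nE}{(1-\delta)WB}\le\rho'\,\tau(G).$$
The total time is $2^{O(n^K)}\le2^{O(M^{\gamma'})}$, a contradiction. ∎

### 7.3 Labels that do not form a lattice

Without joins, many points can force a constraint on a few. We use this to hide a coloring problem on a set whose measure is much smaller than the cost of evading it.

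*Proof of Theorem 3.* Call a set $Y\subseteq[6]\times[3]$ *valid* if it is nonempty and no two of its pairs have the same second coordinate. Let $R$ be the product order on $\{0,1\}^4\times2^{[6]\times[3]}$, with the elements $(1100,Y)$ deleted for all invalid $Y$. We may assume $C,K\ge1$. Let $\gamma'$ be the hardness exponent for Fact 8, and put $t=\lceil2K/\gamma'\rceil$.

*The instance.* Let $G$ be 5-regular with $M$ vertices, and let $\chi$ be a proper 6-coloring, found greedily. Its incidence poset $P$ has $7M/2$ elements. Lemma 14 with $D=3$ and Theorem 4 give a parallel packing $(X,\pi)$ in dimension $n_1=O(M^{2/t})$ with
$$W\ge \frac{2^{n_1}}{56\cdot2^{9t}M}.$$

Adding a least element $\bot$ and a greatest element $\top$ makes $P$ a lattice. So $\hat\pi(x)=\bigvee\{\pi(x'):x'\in X,\ x'\le x\}$ is a monotone extension of $\pi$ to $\{0,1\}^{n_1}$. Put $U(v)=\{\chi(v)\}\times[3]$ for vertices $v$, and $U(e)=[6]\times[3]$ for edges $e$.

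Let $s$ be a constant chosen below. For $z=(z^1,z^2,z^3,z^4)\in(\{0,1\}^s)^4$, define
$$\xi(z)=\big(\mathrm{AND}(z^1),\mathrm{AND}(z^2),\mathrm{OR}(z^3),\mathrm{OR}(z^4)\big).$$
Exactly one string $z^*$ has $\xi(z^*)=1100$.

If $\hat\pi(x)$ is $\bot$ or $\top$, let $f(x,z)$ be the least or greatest element of $R$, respectively. Otherwise let $p=\hat\pi(x)$ and set
$$f(x,z)=\begin{cases}(\xi(z),U(p))&\text{if }\xi(z)>1100,\\(\xi(z),\emptyset)&\text{if }\xi(z)\not\ge1100,\\(0000,\emptyset)&\text{if }z=z^*.\end{cases}$$

*Colorable graphs.* Let $\psi$ be a proper 3-coloring. Put $Y(v)=\{(\chi(v),\psi(v))\}$ and $Y(uv)=Y(u)\cup Y(v)$. These sets are valid. Both $Y$ and $U$ are monotone on $P$, and $Y(p)\subseteq U(p)$. So changing the third case to $(1100,Y(p))$ makes $f$ monotone. Hence $\mathrm{opt}\le2^{-4s}$.

*Graphs far from colorable.* Let $g$ be monotone. Each of the patterns $1000$, $0100$, $1110$, $1101$ equals $\xi(z)$ for $2^s-1$ strings $z$. For the first two patterns these strings lie below $z^*$, and for the last two they lie above it. Call $x\in X$ *intact* if, for each of the four patterns, $g(x,z)=f(x,z)$ for at least one such $z$.

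If $x$ is intact, monotonicity forces $g(x,z^*)=(1100,Y_x)$ with $Y_x\subseteq U(\pi(x))$. The set $Y_x$ is valid because this label belongs to $R$.

Fix one copy of $P$. Color each intact vertex $v$ by the second coordinate of some pair in $Y_v$, and color the other vertices arbitrarily. Suppose an edge $e$ and both its endpoints are intact. Then $Y_e$ contains the two chosen pairs, which are distinct because $\chi$ is proper. Since $Y_e$ is valid, the endpoints get different colors.

At least $5\beta'M/2$ edges are monochromatic, and each element that is not intact accounts for at most five of them. So each copy has at least $\beta'M/2$ points that are not intact. Each such point causes at least $2^s-1$ errors. Therefore
$$\mathrm{opt}\ge\frac{\beta'}{112\cdot2^{9t}}\,(2^s-1)\,2^{-4s}.$$

Choose $s$ so that this exceeds $(C+1)2^{-4s}$, and put $\varepsilon=2^{-4s}$. The error of a successful learner's hypothesis then distinguishes the two cases. The dimension is $n=n_1+4s$, so the total time is $2^{O(M^{\gamma'})}$, a contradiction. ∎

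## A Proofs deferred from Sections 3 and 7

*Proof of Fact 11.* We use induction on $t$, the case $t=1$ being trivial. Let $\sigma$ be the permutation. Form a bipartite multigraph on two copies of $[q]^{t-1}$. For each $x$, add an edge from the last $t-1$ digits of $x$ to those of $\sigma(x)$. This graph is $q$-regular, so repeatedly removing perfect matchings colors its edges properly with $q$ colors.

The first factor replaces digit 1 of $x$ by the color of its edge. For each color, the required change to the other digits is a permutation of $[q]^{t-1}$. By induction, these $q$ permutations can be carried out simultaneously in $2t-3$ steps. The last factor restores digit 1 to its value in $\sigma(x)$. The first and last factors are permutations because the coloring is proper. ∎

*Proof of Fact 17.* For large $B$, include each edge independently with probability $B^{-1+1/(2d+2)}$ and give it a uniformly random color. The expected number of cycles of length at most $d+1$ is $O(\sqrt B)$. With high probability there are fewer than $B$ of them.

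For fixed $U$, $U'$ and a fixed color, the number of suitable edges is binomial with mean $\omega(B)$. By the Chernoff bound and a union bound over at most $2d\cdot4^B$ choices, with high probability all these numbers are at least $B$. Deleting one edge from each short cycle gives $J$. ∎

## B The upper bounds in Theorem 1

Both arguments allow blanks. In each case, a proper learner yields a distance estimator: run it with accuracy $\varepsilon/2$ and measure the error of its output on fresh examples.

*Proof of Theorem 1(a).* The image of a monotone $g$ is a chain, since two incomparable values would form a diamond with $g(0^n)$ and $g(1^n)$. It suffices to learn for each maximal chain $r_0<\dots<r_t$ of $R$ and keep the hypothesis that does best on fresh examples.

Fix points $z_1>\dots>z_t$ in $\{0,1\}^t$. From an example $(x,y)$, form the point $(x,z)$ with $z$ uniform. Label it 1 if $z=z_j$ and $y=r_j$ for some $j$. Label it 0 if $z=z_j$ and $y=r_{j-1}$ for some $j$. Otherwise label it by a fair coin.

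A monotone Boolean function $F$ defines a monotone function $g(x)=r_{i(x)}$, where $i(x)=\sum_jF(x,z_j)$. Note that $F(x,z_j)=1$ exactly when $j\le i(x)$. Every monotone $g$ into the chain arises in this way, from
$$F(x,z)=\mathbb 1[\exists j:\ z\ge z_j\text{ and }g(x)\ge r_j].$$

Up to an additive term that does not depend on $F$, the error of $F$ is
$$-2^{-t}\,\mathbb E\sum_{j=1}^t\big(\mathbb 1[y=r_j]-\mathbb 1[y=r_{j-1}]\big)F(x,z_j)=-2^{-t}\big(\Pr[y=g(x)]-\Pr[y=r_0]\big).$$
This is $2^{-t}\,\mathrm{err}(g)$ plus a constant. Apply Fact 9 with accuracy $2^{-t}\varepsilon/2$. ∎

*Proof of Theorem 1(c).* Apply Lemma 16. Minimizing $\widehat{\mathrm{err}}$ over all monotone functions by exhaustive search gives error at most $\mathrm{opt}+8|R|\eta$.

For improper learning, let $h(x)$ be a label maximizing $w_r(x)$. This function minimizes $\widehat{\mathrm{err}}$ over all functions, so $\widehat{\mathrm{err}}(h)\le\mathrm{opt}+4|R|\eta$. For a noise vector $\xi$ as in Section 7.1, put $h_\xi(x)=h(x\oplus\xi)$. Then
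$$\mathbb E_\xi\,\mathrm{err}(h_\xi)=\sum_r\langle\mathcal Np_r,\mathbb 1[h\ne r]\rangle\le\mathrm{opt}+7|R|\eta\le\mathrm{opt}+0.35\,\varepsilon .$$
By Markov's inequality, $\mathrm{err}(h_\xi)\le\mathrm{opt}+\varepsilon/2$ with probability $\Omega(\varepsilon)$. Draw $O(1/\varepsilon)$ vectors $\xi$, estimate each error to within $\varepsilon/4$, and output the best hypothesis. ∎
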